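# On instance-optimal denoising of modulo 1 samples of a function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]\to\mathbb R$ be an unknown Hölder continuous function, observed through $n$ samples $y_i=(f(x_i)+\eta_i)\bmod 1$. The noise is arbitrary, with root mean square size at most $\delta$ on the unit circle. Cucuringu and Tyagi bounded from below the correlation between the clean samples and the solution of a trust region subproblem. Their bound depends on the data, but it never exceeds $1-\delta$. Under the same hypotheses, we attain for every data vector the best bound that any estimator can guarantee on that vector, up to a tolerance $\epsilon$ in the correlation and in $\delta$. The running time is polynomial in $n$, $1/\epsilon$ and the Hölder constant. The main tool is an exact dynamic program for sequences with a concave modulus of continuity. We also estimate the optimal bound explicitly, and obtain the same optimality for the entrywise error and for unwrapping.

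## 1 Introduction

Some sensors record a signal only modulo a fixed threshold. This happens by design in self-reset analog-to-digital converters [3], and unavoidably in interferometry, where phases are measured modulo $2\pi$. One then has to denoise the modulo samples and unwrap them.

Cucuringu and Tyagi [5] embedded the samples in the unit circle and relaxed a regularized least-squares problem to a trust region subproblem (TRS). Their main theorem, recalled in (2.3), bounds the correlation of its solution with the clean signal under arbitrary bounded noise. They later treated several variables and random noise [6]. Tyagi [21] pointed out that these bounds do not show any denoising, and proved that TRS does denoise when the noise is Gaussian. Also for Gaussian noise, Fanuel and Tyagi obtained uniform error rates for nearest neighbor and local polynomial estimators [8, 9].

For arbitrary noise, the raw data already have correlation $1-\delta^2/2$ with the clean signal. In the worst case nothing better is possible, because the noise may be a constant shift. Many data vectors allow much more, however. We therefore ask for the best guarantee *on the vector that was actually observed*.

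This is the local problem of optimal recovery [19], and its solution is a Chebyshev center. Such centers have been computed for some convex models with linear observations [2, 7, 12], including Hölder functions with entrywise error bounds [11]. For general compact models, Binev et al. [4] show that a nearly consistent function is optimal up to a factor of about 2. Here the consistent set is not convex and may be disconnected, and exhaustive search over a net takes time exponential in a power of $1/\epsilon$. Our contributions are as follows.

1. We give a polynomial-time algorithm that attains the optimal correlation bound for every data vector, up to the tolerance $\epsilon$ and with no constant factor lost (Theorem 1).
2. We bound this optimum explicitly from both sides (Theorem 2). It is close to 1 if the noise averages out locally and $\delta$ is close to the true noise level.
3. We obtain the same optimality for the entrywise error and for the unwrapped samples (Theorem 3).
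4. We exhibit data on which our correlation is $1-O(\epsilon)$, while that of TRS is at most $1-\delta^2/\pi^2$ however it is tuned (Proposition 1).

**Outline of paper.** Section 2 defines the optimal guarantee. Section 3 develops the dynamic program, and Section 4 builds the algorithm on it. Section 5 contains the guarantees, Section 6 the comparison with TRS, and Section 7 some open questions. The longer proofs are in the appendix.

## 2 Problem setup

Let $n\ge2$ and $x_i=(i-1)/(n-1)$. For given $M>0$ and $\alpha\in(0,1]$, assume that
$$|f(x)-f(x')|\le M|x-x'|^\alpha\qquad\text{for all }x,x'\in[0,1].\tag{2.1}$$
Put $\omega(t)=M(t/(n-1))^\alpha$. This function is nondecreasing, concave and subadditive. The vector $\mathbf f=(f(x_i))_i$ lies in
$$\mathcal H=\{\mathbf f'\in\mathbb R^n:\ |f'_i-f'_j|\le\omega(|i-j|)\text{ for all }i,j\}.$$
Conversely, each $\mathbf f'\in\mathcal H$ is sampled from a function satisfying (2.1), namely McShane's extension $\min_j(f'_j+M|x-x_j|^\alpha)$.

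**Notation.** We write $[n]=\{1,\dots,n\}$ and $\iota=\sqrt{-1}$. The mean of the entries of a vector is $\operatorname{av}(\cdot)$. On $\mathbb C^n$ we use the normalized inner product $\langle\mathbf g,\mathbf h\rangle=\frac1n\operatorname{Re}\sum_i\bar g_ih_i$ and its norm $\|\cdot\|$. For $\mathbf t\in\mathbb R^n$ let $e(\mathbf t)=(e^{2\pi\iota t_i})_i$, so that $\|e(\mathbf t)-e(\mathbf t')\|\le2\pi\|\mathbf t-\mathbf t'\|_\infty$. Running times count arithmetic operations, roundings and evaluations of elementary functions.

The clean and noisy signals are $\mathbf h=e(\mathbf f)$ and $\mathbf z=e(\mathbf y)$. The noise model of [5] is
$$\|\mathbf z-\mathbf h\|\le\delta,\qquad\text{equivalently}\qquad\langle\mathbf h,\mathbf z\rangle\ge\kappa_0(\delta):=1-\delta^2/2.\tag{2.2}$$

**The known guarantee.** Let $L$ be the Laplacian of the graph joining indices at distance at most $k$, and let $\lambda>0$. The TRS estimate $\tilde{\mathbf g}$ minimizes $\lambda\langle\mathbf g,L\mathbf g\rangle-2\langle\mathbf g,\mathbf z\rangle$ over $\|\mathbf g\|=1$. For $\delta\le1$, Theorem 1 of [5] states that
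$$\langle\mathbf h,\tilde{\mathbf g}\rangle\ge1-\frac{3\delta}2-E+\frac{\lambda\langle\mathbf z,L\mathbf z\rangle}{2D},\qquad E=\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}.\tag{2.3}$$
Here $D=(1+4\lambda k)^2$ if $\operatorname{av}(\mathbf z)\ne0$. Otherwise $\lambda<1/(4k)$ is required, and $D=(1+4\lambda k\cos^2\frac\pi{2n})^2$.

The right side of (2.3) is at most $1-\delta$. Indeed, $\frac\lambda2\langle\mathbf h,L\mathbf h\rangle\le E$ by [5, Lemma 4], and $0\preceq L\preceq4kI$. Hence
$$\tfrac\lambda2\langle\mathbf z,L\mathbf z\rangle\le\big(\sqrt E+\delta\sqrt{2\lambda k}\big)^2\le(1+4\lambda k)\big(E+\tfrac{\delta^2}2\big)\le D\big(E+\tfrac{\delta^2}2\big).$$

**The optimal guarantee.** The ground truths that could have produced $\mathbf z$ form the set
$$\mathcal F(\delta)=\{\mathbf f'\in\mathcal H:\ \|e(\mathbf f')-\mathbf z\|\le\delta\}.$$
Its image under $e$ is compact, and we define
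$$\kappa(\mathbf z,\delta)=\max_{\|\mathbf g\|=1}\ \min_{\mathbf f'\in\mathcal F(\delta)}\langle e(\mathbf f'),\mathbf g\rangle.\tag{2.4}$$
Whatever unit vector an estimator returns, some ground truth satisfying (2.1) and (2.2) has correlation at most $\kappa(\mathbf z,\delta)$ with it. So *no correlation bound in terms of $\mathbf z,\delta,M,\alpha$, for any estimator, can exceed $\kappa(\mathbf z,\delta)$.* Taking $\mathbf g=\mathbf z$ shows that $\kappa(\mathbf z,\delta)\ge\kappa_0(\delta)$.

## 3 Smoothness constrained optimization with a budget

The inner problem in (2.4) has a non-convex separable objective, difference constraints, and a budget for the noise. Without the budget, its discretization is a minimum cut problem [15], an approach already used in phase unwrapping [10]. With a budget and arbitrary difference constraints, it contains the partially ordered knapsack problem, which is strongly NP-hard (see [16]).

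If $\alpha=1$, only neighbors need to be compared, and a left-to-right recursion suffices. If $\alpha<1$, none of the pairwise constraints is redundant. We show that concavity still permits an exact recursion of polynomial size.

Fix integers $m\ge2$, $K\ge1$ and $K\ge w_1\ge\dots\ge w_{m-1}\ge0$. Let $W(p)=w_1+\dots+w_p$, with $W(0)=0$. Call an integer sequence $(a_l,\dots,a_r)$ *regular* if $|a_i-a_j|\le W(j-i)$ for all $i<j$. Let $\mathcal A$ be the set of regular sequences in $\{-K,\dots,K\}^m$.

**Ramps.** For $2\le r\le m$ define $\mathbf w^{(r)}\in\mathbb Z^{m-1}$ by $w^{(r)}_p=w_{\max\{r-p,1\}}$. Entrywise,
$$\mathbf 0\le\mathbf w^{(m)}\le\mathbf w^{(m-1)}\le\dots\le\mathbf w^{(2)}.$$
Pass through these vectors in order, raising one entry by one at each step. This gives a chain $\mathbf d^0=\mathbf 0,\mathbf d^1,\dots$ with at most $mK$ steps. Let $s_r$ be the position of $\mathbf w^{(r)}$ in the chain, so that $s_2\ge\dots\ge s_m$. The *ramps* are the nondecreasing functions $\phi_s(i)=\sum_{p<i}d^s_p$ on $[m]$. They have three properties.

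- **(R1)** $\phi_0=0$, and $\phi_{s+1}-\phi_s$ is nondecreasing with values in $\{0,1\}$.
- **(R2)** $\phi_{s_r}(r)-\phi_{s_r}(l)=W(r-l)$ for $l\le r$.
- **(R3)** If $s\le s_r$ and $i\le b\le j\le r$, then $\phi_s(b)-\phi_s(i)\le W(j-i)-W(j-b)$.

The first two are immediate. The third follows by summing $d^s_p\le w_{r-p}\le w_{j-p}$ over $i\le p<b$.

**Corridors and cells.** Let $1\le l<r\le m$. A *corridor* on $[l,r]$ consists of a sign $\sigma=\pm1$, a floor $\Phi=u+\phi_s$ with $u\in\mathbb Z$ and $s\le s_r$, and a constant ceiling $V\in\mathbb Z$. We require $-K\le\Phi\le V\le K$ on $[l,r]$. The corridor contains the sequences with
$$\Phi(i)\le\sigma a_i\le V\qquad(l\le i\le r).$$
Since $s_r$ is nonincreasing in $r$, a corridor restricts to a corridor on each subinterval.

A *cell* is specified by an interval $[l,r]$, a corridor on it, and end values $a_l,a_r\in\{-K,\dots,K\}$. Its members are the regular sequences in the corridor with these end values.

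**Splits.** A *split* of a cell consists of a corridor $(\sigma,\Phi,V)$ on $[l,r]$ contained in that of the cell, an index $l<b<r$, and a value $a_b\in\{-K,\dots,K\}$, such that one of the following holds:
$$\text{(A) }\sigma a_b=V;\qquad\text{(B) }\sigma a_b=\Phi(b);\qquad\text{(C) }b=r-1\text{ and }\sigma a_r=\Phi(r)=V.$$
The *children* of the split are the cells on $[l,b]$ and $[b,r]$ with the new corridor and with end values $a_l,a_b$ and $a_b,a_r$.

The next lemma says that the two children can be filled independently, and that every member of a cell arises in this way. It is proved in Appendix A.

**Lemma 1.** *Let $r-l\ge2$. A sequence belongs to a given cell on $[l,r]$ if and only if, for some split of the cell, its restrictions to $[l,b]$ and $[b,r]$ belong to the two children.*

Splitting at a maximum, as in (A), is the idea behind Cartesian trees [22]. The concavity inequality in (R3) also underlies alignment with concave gap costs [13] and the no-crossing rule in concave transport [17]. We have not seen the decomposition by corridors elsewhere.

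**Lemma 2.** *For $j\in[m]$, let $\psi_j$ be real functions on $\{-K,\dots,K\}$, and let $c_j$ be functions on this set with values in $\{0,\dots,C\}$, where $C\ge1$. In $O(m^7K^9C^2)$ operations one can find, for every integer $T$, a minimizer of $\sum_j\psi_j(a_j)$ over $\{\mathbf a\in\mathcal A:\sum_jc_j(a_j)=T\}$, or report that this set is empty.*

*Proof.* For each cell and each $T\le mC$, store the minimum of $\sum_{l<j\le r}\psi_j(a_j)$ over the members with $\sum_{l<j\le r}c_j(a_j)=T$. A cell with $r=l+1$ has at most one member. For a longer cell, Lemma 1 gives the stored value as a minimum, over splits and over $T_1+T_2=T$, of the sum of the values stored by the children.

Each interval has $O(mK^3)$ corridors. So there are $O(m^3K^5)$ cells, each with $O(m^2K^4)$ candidate splits, and a candidate is checked and processed in $O(m^2C^2)$ operations.

Finally, $\mathcal A$ is the union of the cells on $[1,m]$ with corridor $(1,-K,K)$. We add the terms with $j=1$, minimize over the end values, and backtrack. ∎

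## 4 A dynamic programming based method for denoising modulo 1 samples

### 4.1 Discretizing the consistent set

Given $\epsilon>0$, put $\tau=\epsilon/40$ and choose $q\in[n-1]$ with $\omega(q-1)\le\tau$. Divide $[n]$ into $m=\lceil n/q\rceil$ consecutive blocks $I_1,\dots,I_m$ of length $q$, the last possibly shorter. Set
$$N=\lceil m/\tau\rceil,\qquad K=\lceil N(M+1)\rceil,\qquad w_p=\big\lfloor N\big(\omega(qp)-\omega(qp-q)\big)\big\rfloor.$$
By concavity, these numbers meet the assumptions of Section 3. For $\mathbf a\in\mathcal A$, let $\mathbf f^{\mathbf a}\in\mathbb R^n$ equal $a_j/N$ on $I_j$. We round the residuals as in the usual approximation scheme for the knapsack problem:
$$c_j(t)=\Big\lfloor\frac m{n\tau^2}\sum_{i\in I_j}\big|e^{2\pi\iota t/N}-z_i\big|^2\Big\rfloor,\qquad
\mathcal B=\Big\{\mathbf a\in\mathcal A:\ \sum_jc_j(a_j)\le\frac{m(\delta+4\pi\tau)^2}{\tau^2}\Big\}.$$
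The costs are at most $C=\lceil4m/\tau^2\rceil$, so Lemma 2 minimizes any separable function over $\mathcal B$ in polynomial time. The following lemma, proved in Appendix B, shows that $\mathcal B$ approximates the consistent set from both sides.

**Lemma 3.**

1. *For each $\mathbf f'\in\mathcal F(\delta)$ there are $\mathbf a\in\mathcal B$ and $k_0\in\mathbb Z$ with $\|\mathbf f^{\mathbf a}-\mathbf f'-k_0\mathbf 1\|_\infty\le2\tau$.*
2. *For each $\mathbf a\in\mathcal B$ we have $\|e(\mathbf f^{\mathbf a})-\mathbf z\|\le\delta+\epsilon/2$, and there is $\mathbf f'\in\mathcal F(\delta+\epsilon)$ with $\|\mathbf f^{\mathbf a}-\mathbf f'\|_\infty\le\tau$.*

### 4.2 Main algorithm

Let $\mathcal V=\{e(\mathbf f^{\mathbf a}):\mathbf a\in\mathcal B\}$. We approach the point of smallest norm in its convex hull by Gilbert's method [14], with Lemma 2 solving each linear subproblem.

**Algorithm 1.** *Input:* $\mathbf z,\delta,M,\alpha,\epsilon$.

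1. Take the largest admissible $q$. Compute the block sums of $\mathbf z$, and from them the costs $c_j$.
2. Find some $\mathbf u\in\mathcal V$ by Lemma 2.
3. Find $\mathbf v\in\mathcal V$ minimizing $\langle\mathbf u,\mathbf v\rangle$ by Lemma 2.
4. If $\langle\mathbf u,\mathbf v\rangle<\|\mathbf u\|^2-\frac\epsilon2\|\mathbf u\|$, replace $\mathbf u$ by $\mathbf u+\frac{\epsilon\|\mathbf u\|}8(\mathbf v-\mathbf u)$ and go to step 3.
5. *Output* $\widehat{\mathbf g}=\mathbf u/\|\mathbf u\|$ and $\widehat\kappa=\|\mathbf u\|-\epsilon/2-4\pi\tau$.

## 5 Analysis for arbitrary bounded noise

### 5.1 The correlation bound

**Theorem 1.** *Assume (2.1) and (2.2), and let $0<\epsilon\le\sqrt2-\delta$. The output of Algorithm 1 satisfies $\|\widehat{\mathbf g}\|=1$ and*
$$\langle\mathbf h,\widehat{\mathbf g}\rangle\ \ge\ \widehat\kappa\ \ge\ \kappa(\mathbf z,\delta+\epsilon)-\epsilon.\tag{5.1}$$
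*The algorithm uses $O(n)+\operatorname{poly}(m,M,1/\epsilon)$ operations, where $m\le\min\{n,\,2+(40M/\epsilon)^{1/\alpha}\}$ and the polynomial does not depend on $\alpha$.*

To evaluate $\kappa$, write $\xi_i=z_i\bar h_i=e^{2\pi\iota\eta_i}$. Let $P_j$ be the orthogonal projection that averages over consecutive blocks of length $2^j$, the last possibly shorter. Define
$$\rho=|\operatorname{av}(\boldsymbol\xi)|,\qquad\nu_j=\|P_j\boldsymbol\xi-\operatorname{av}(\boldsymbol\xi)\mathbf 1\|,\qquad\beta_J=4\pi\sum_{j=0}^{J-1}\omega(2^{j+1})\nu_j,\qquad\beta=\beta_{\lceil\log_2n\rceil}.$$
Thus $\beta$ is small when the local averages of the noise are close to its global average. By (2.2), $\rho\ge\kappa_0(\delta)$.

**Theorem 2.** *Assume (2.1) and (2.2) with $\delta<\sqrt2$. Then*
$$\frac{\kappa_0(\delta)-\beta}\rho\le\kappa(\mathbf z,\delta)\le\frac{\kappa_0(\delta)}\rho.\tag{5.2}$$
*Moreover, for every integer $J\ge0$,*
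$$\sqrt{1-\kappa(\mathbf z,\delta)}\le\sqrt{1-\frac{\kappa_0(\delta)-\beta_J}\rho}+\frac{\sqrt2\,\nu_J}\rho.\tag{5.3}$$

Theorems 1 and 2, together with $\kappa\ge\kappa_0$, give an explicit replacement for (2.3).

**Corollary 1.** *Assume (2.1) and (2.2), and let $0<\epsilon<\sqrt2-\delta$. Then*
$$\langle\mathbf h,\widehat{\mathbf g}\rangle\ge\max\Big\{\kappa_0(\delta+\epsilon),\ \frac{\kappa_0(\delta+\epsilon)-\beta}\rho\Big\}-\epsilon.$$

For $0<\delta\le1$ and $\epsilon\le\delta/5$, this is at least $1-0.92\,\delta$. It therefore exceeds (2.3) for all $\mathbf z$, $\lambda$ and $k$. For typical noise, the optimal guarantee tends to 1 even though $\delta$ does not tend to 0.

**Corollary 2.** *Fix $M$ and $\alpha$. Let the $\eta_i$ be i.i.d. with a fixed law for which $\mathbb Ee^{2\pi\iota\eta_1}$ is real and positive. Suppose that $0\le\delta^2-\|\mathbf z-\mathbf h\|^2\le\gamma_n$, where $\gamma_n\to0$. Then*
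$$1-\kappa(\mathbf z,\delta)=\begin{cases}O_{\mathbb P}\big(\gamma_n+n^{-2\alpha/(2\alpha+1)}\big),&\alpha>1/2,\\ O_{\mathbb P}\big(\gamma_n+n^{-\alpha}\log n\big),&\alpha\le1/2.\end{cases}$$

Theorem 2 and Corollary 2 are proved in Appendix C. We make three comments before proving Theorem 1.

**1.** The tolerance in (5.1) affects $\delta$ as well as the correlation, as does the expanded radius in [4]. By compactness, the right side of (5.1) tends to $\kappa(\mathbf z,\delta)$ as $\epsilon\to0$. Also, $\kappa(\mathbf z,\cdot)$ is nonincreasing with values in $[0,1]$ for $\delta\le\sqrt2$. So for every $\mathbf z$, the integral of $\kappa(\mathbf z,\delta)-\kappa(\mathbf z,\delta+\epsilon)$ over all admissible $\delta$ is at most $\epsilon$.

**2.** The estimate is smooth, which was the reason given in [5] for preferring TRS to the raw data. The final $\mathbf u$ lies in the convex hull of $\mathcal V$, so Lemma 3(2) gives
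$$\kappa_0(\delta+\epsilon)\,|\widehat g_i-\widehat g_j|\le2\pi\big(\omega(|i-j|)+2\tau\big).$$

**3.** Corollary 2 covers Gaussian noise of any fixed variance. It does not improve the statistical rates known for that model. Its point is that the accuracy can be certified from the data, since $\langle\mathbf h,\widehat{\mathbf g}\rangle\ge\widehat\kappa$ holds with no assumption on the noise beyond (2.2).

**Proof of Theorem 1.** The set $\mathcal V$ is nonempty by Lemma 3(1). Every iterate $\mathbf u$ lies in its convex hull, so $\|\mathbf u\|\le1$. By Lemma 3(2),
$$\|\mathbf u\|\ge\langle\mathbf u,\mathbf z\rangle\ge1-\tfrac12\big(\sqrt2-\tfrac\epsilon2\big)^2\ge\tfrac\epsilon2.$$
An update with step size $t=\epsilon\|\mathbf u\|/8$ gives
$$\|\mathbf u+t(\mathbf v-\mathbf u)\|^2\le\|\mathbf u\|^2-t\epsilon\|\mathbf u\|+4t^2=(1-\epsilon^2/16)\|\mathbf u\|^2.$$
Hence there are at most $32\epsilon^{-2}\log(2/\epsilon)$ updates.

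At termination, $\langle\mathbf v,\widehat{\mathbf g}\rangle\ge\|\mathbf u\|-\epsilon/2$ for all $\mathbf v\in\mathcal V$. By Lemma 3(1), $\mathbf h$ is within $4\pi\tau$ of $\mathcal V$. Therefore $\langle\mathbf h,\widehat{\mathbf g}\rangle\ge\widehat\kappa$.

Next let $\mathbf g^*$ attain $\kappa(\mathbf z,\delta+\epsilon)$. By Lemma 3(2), every $\mathbf v\in\mathcal V$ satisfies $\langle\mathbf v,\mathbf g^*\rangle\ge\kappa(\mathbf z,\delta+\epsilon)-2\pi\tau$. By convexity so does $\mathbf u$, and $\|\mathbf u\|\ge\langle\mathbf u,\mathbf g^*\rangle$. Since $6\pi\tau<\epsilon/2$, we obtain $\widehat\kappa\ge\kappa(\mathbf z,\delta+\epsilon)-\epsilon$.

All iterates are constant on blocks. Apart from choosing $q$, forming the block sums and writing the output, the work is therefore polynomial in $m$, $M$ and $1/\epsilon$. If $q=n-1$, then $m=2$. Otherwise $\omega(q)>\tau$, and $m\le1+(n-1)/q\le1+(M/\tau)^{1/\alpha}$. ∎

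### 5.2 Entrywise recovery and unwrapping

A correlation bound controls neither the individual samples nor the unwrapped function. For an estimate $\mathbf t\in\mathbb R^n$, consider the largest wrap-around error and the two unwrapping errors after the best global shift:
$$\Lambda_w(\mathbf t,\mathbf f)=\max_i\operatorname{dist}(t_i-f_i,\mathbb Z),$$
$$\Lambda_2(\mathbf t,\mathbf f)=\min_{s\in\mathbb R}\|\mathbf t-\mathbf f-s\mathbf 1\|,\qquad\Lambda_\infty(\mathbf t,\mathbf f)=\min_{s\in\mathbb R}\|\mathbf t-\mathbf f-s\mathbf 1\|_\infty.$$
For each of these losses, the best possible guarantee on the data $\mathbf z$ is
$$R_\Lambda(\mathbf z,\delta)=\inf_{\mathbf t}\ \sup_{\mathbf f'\in\mathcal F(\delta)}\Lambda(\mathbf t,\mathbf f').$$

**Theorem 3.** *Assume (2.1) and (2.2). Let $\epsilon>0$ and $\Lambda\in\{\Lambda_w,\Lambda_2,\Lambda_\infty\}$. In $\operatorname{poly}(n,M,1/\epsilon)$ operations one can compute $\widehat{\mathbf f}$ with*
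$$\Lambda(\widehat{\mathbf f},\mathbf f)\le R_\Lambda(\mathbf z,\delta+\epsilon)+\epsilon.$$
*Without knowing $\delta$, one can compute in such time a single estimate with loss at most $2R_\Lambda(\mathbf z,\delta+\epsilon)+\epsilon$ for all three losses.*

The proof is in Appendix D.

## 6 Comparison with the trust region relaxation

No sharper analysis of TRS could yield Theorem 1. The data below determine the clean signal exactly, yet the TRS estimate is at distance at least $\sqrt2\,\delta/\pi$ from it.

**Proposition 1.** *Let $n=4p$, $\alpha=1$, $M=1-1/n$ and $0<\delta\le1/3$. There are $f$ and $\mathbf z$ satisfying (2.1) and (2.2) with the following properties.*

1. *$\kappa(\mathbf z,\delta)=1$, and Algorithm 1 gives $\langle\mathbf h,\widehat{\mathbf g}\rangle\ge1-3\epsilon$ for every $0<\epsilon\le1/3$.*
2. *For every $\lambda\ge0$ and every graph Laplacian $L$, each TRS solution has $\langle\mathbf h,\tilde{\mathbf g}\rangle\le1-\delta^2/\pi^2$.*

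*Proof.* Here $\omega(t)=t/n$. Take $f_i=i/n$ and $\theta=\arccos(1-\delta^2)$. Let $z_i=e^{-\iota\theta}h_i$ for $i\le p$, let $z_i=e^{\iota\theta}h_i$ for $p<i\le2p$, and let $z_i=h_i$ otherwise. Then $\|\mathbf z-\mathbf h\|=\delta$.

(1) Let $\mathbf f'\in\mathcal H$ and $\mathbf h'=e(\mathbf f')$. For a given $i\le p$, write
$$2\pi(f'_i-f_i)=A+B,\qquad2\pi(f'_{i+p}-f_{i+p})=A-B.$$
Since $|f'_i-f'_{i+p}|\le1/4$, we have $B\in[0,\pi/2]$. The pair $i,i+p$ contributes $X=2-2\cos A\cos B$ to $n(1-\langle\mathbf h,\mathbf h'\rangle)$. To $n\langle\mathbf h-\mathbf h',\mathbf z\rangle$ it contributes
$$2\cos\theta-2\cos A\cos(B+\theta)=X\cos\theta+2\sin\theta\cos A\sin B\ge X(\cos\theta-\sin\theta),$$
where the inequality uses $|\cos B-\sin B|\le1$. Each index $i>2p$ contributes the same nonnegative amount to both sums. As $\cos\theta-\sin\theta\ge(8-\sqrt{17})/9>2/5$,
$$1-\langle\mathbf h,\mathbf h'\rangle\le\tfrac52\langle\mathbf h-\mathbf h',\mathbf z\rangle=\tfrac54\big(\|\mathbf h'-\mathbf z\|^2-\delta^2\big).$$
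Thus $\kappa(\mathbf z,\delta)=1$ and $\kappa(\mathbf z,\delta+\epsilon)\ge1-5\epsilon/4$. Now apply Theorem 1.

(2) A TRS solution satisfies $(\lambda L+\mu I)\tilde{\mathbf g}=\mathbf z$ for a real $\mu$ with $\lambda L+\mu I\succeq0$; see [20] or [5, Lemma 1]. Since $L\mathbf 1=\mathbf 0$, we get $\mu\ge0$ and $\mu\operatorname{av}(\tilde{\mathbf g})=\operatorname{av}(\mathbf z)$. Also $\mu\le\langle\tilde{\mathbf g},\mathbf z\rangle\le1$. Therefore $|\operatorname{av}(\tilde{\mathbf g})|\ge|\operatorname{av}(\mathbf z)|$.

Using $\operatorname{av}(\mathbf h)=0$ and $h_{i+p}=\iota h_i$, we find
$$|\operatorname{av}(\mathbf z)|=\frac1n\Big|\sum_{i\le p}h_i\Big|\,\big|e^{-\iota\theta}-1+\iota(e^{\iota\theta}-1)\big|=\frac{1-\cos\theta+\sin\theta}{n\sin(\pi/n)}\ge\frac{\sqrt2\,\delta}\pi.$$
As $\mathbf h$ is orthogonal to the constant vectors, $\langle\mathbf h,\tilde{\mathbf g}\rangle\le\sqrt{1-2\delta^2/\pi^2}\le1-\delta^2/\pi^2$. ∎

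## 7 Concluding remarks

Up to the tolerance $\epsilon$, Theorem 1 gives the strongest correlation bound possible under (2.1) and (2.2). This has a price. Unlike TRS, Algorithm 1 takes $\delta$, $M$ and $\alpha$ as inputs. The polynomial in Lemma 2 also has high degree, so the method is not practical as it stands. Reducing that degree is a natural next step. It also remains open whether the enlargement of $\delta$ can be avoided, and whether Theorem 1 extends to several variables, where Lemma 1 has no evident analogue.

## Appendix A. Proof of Lemma 1

Regularity is preserved by negation. So in each direction we may assume that the corridor under discussion has $\sigma=1$.

**Sufficiency.** Suppose the two restrictions of $\mathbf a$ belong to the children of a split with corridor $(1,\Phi,V)$. Then $\mathbf a$ has the right end values and lies in the corridor of the parent. It remains to check the pairs $i<b<j$.

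In case (A), both $a_i$ and $a_j$ are at most $a_b$. Hence
$$|a_i-a_j|\le\max\{a_b-a_i,\ a_b-a_j\}\le W(j-i).$$

In case (B), $a_j\ge\Phi(j)\ge\Phi(b)=a_b$. Hence $a_i-a_j\le a_i-a_b\le W(j-i)$. In the other direction, (R3) gives
$$a_j-a_i=(a_j-a_b)+(a_b-a_i)\le W(j-b)+\Phi(b)-\Phi(i)\le W(j-i).$$

In case (C), $j=r$. Applying (R3) to the indices $i\le r\le r$ gives
$$0\le a_r-a_i\le\Phi(r)-\Phi(i)\le W(r-i).$$

**Necessity.** Let $\mathbf a$ belong to the cell. We shrink the corridor, always keeping $\mathbf a$ inside, until (A), (B) or (C) holds. The restrictions of $\mathbf a$ then belong to the children.

First lower $V$ to $\max_ia_i$, and add a nonnegative integer to the floor $\Phi=u+\phi_s$ so that it touches $\mathbf a$. If the ceiling or the floor touches $\mathbf a$ at an interior index, we have (A) or (B). Assume from now on that neither does. Then the floor touches at $l$ or at $r$.

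*Case 1: $a_l=\Phi(l)$.* The floor is nondecreasing, so $a_l=\min_ia_i$. Interior values are below $V$, so $a_l<V$, and therefore $a_r=V$. We steepen the floor by setting
$$\Phi_t=a_l+\phi_t-\phi_t(l),\qquad s\le t\le s_r.$$
Then $\Phi_s=\Phi$, and $0\le\Phi_{t+1}-\Phi_t\le1$ on $[l,r]$ by (R1).

The integer $\min_{l<i\le r}(a_i-\Phi_t(i))$ is nonnegative at $t=s$ and drops by at most one per step. At $t=s_r$ it is at most $a_r-a_l-W(r-l)\le0$, by (R2). So it vanishes for some $t$. This floor $\Phi_t$ lies between $\Phi$ and $\mathbf a$, and it touches $\mathbf a$ at some $i>l$. If $i<r$ we have (B), and if $i=r$ we have (C).

*Case 2: $a_r=\Phi(r)$.* If $a_r=V$ we have (C). Otherwise $a_l=V$. We flatten the floor by setting
$$\Phi_t=a_r+\phi_t-\phi_t(r),\qquad t=s,s-1,\dots,0.$$
Then $\Phi_s=\Phi$, and $0\le\Phi_{t-1}-\Phi_t\le1$ on $[l,r]$ by (R1). Also $\Phi_t(l)\le a_r<a_l$.

The integer $\min_{l<i<r}(a_i-\Phi_t(i))$ is positive at $t=s$ and drops by at most one per step. If it reaches zero, we have (B).

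If it does not, then $t=0$ gives $a_r<a_i<a_l$ for all interior $i$. Take the corridor with sign $-1$, constant floor $-a_l$ and ceiling $-a_r$. It describes the range $[a_r,a_l]$, so it contains $\mathbf a$ and lies within the previous corridor. The sequence $-\mathbf a$ touches its floor at $l$ and its ceiling at $r$, and has no interior contact. Case 1, applied to $-\mathbf a$, now produces a split. ∎

## Appendix B. Proof of Lemma 3

Let $i_j$ be the first index of the block $I_j$. The definitions give
$$N\omega(qp)-p\le W(p)\le N\omega(qp)\le NM\qquad(0\le p<m),\tag{B.1}$$
$$\sum_jc_j(a_j)\le\frac m{\tau^2}\|e(\mathbf f^{\mathbf a})-\mathbf z\|^2\le\sum_jc_j(a_j)+m.\tag{B.2}$$
Every element of $\mathcal H$ varies by at most $\omega(q-1)\le\tau$ on a block. Both parts use McShane's formula [18].

(1) Put
$$a_j=\min_{p\in[m]}\big(\lfloor Nf'_{i_p}\rfloor+W(|j-p|)\big).$$
This sequence is regular, because $W$ is nondecreasing and subadditive. Taking $p=j$ gives $a_j\le Nf'_{i_j}$. By (B.1), each term in the minimum is at least
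$$Nf'_{i_p}+N\omega(q|j-p|)-m\ge Nf'_{i_j}-m.$$
Hence $|a_j/N-f'_i|\le2\tau$ for $i\in I_j$.

Add a multiple $k_0N$ to all entries so that $0\le a_1<N$. Then $|a_j|\le N+NM\le K$, so $\mathbf a\in\mathcal A$. Finally $\|e(\mathbf f^{\mathbf a})-\mathbf z\|\le\delta+4\pi\tau$, and (B.2) gives $\mathbf a\in\mathcal B$.

(2) By (B.2), $\|e(\mathbf f^{\mathbf a})-\mathbf z\|\le\delta+(4\pi+1)\tau\le\delta+\epsilon/2$. Put
$$f'_i=\min_{p\in[m]}\big(a_p/N+\omega(|i-i_p|)\big).$$
Then $\mathbf f'\in\mathcal H$. Regularity and (B.1) give $f'_{i_j}=a_j/N$, so $\|\mathbf f'-\mathbf f^{\mathbf a}\|_\infty\le\tau$. It follows that $\|e(\mathbf f')-\mathbf z\|\le\delta+(6\pi+1)\tau\le\delta+\epsilon$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Write $\kappa_0=\kappa_0(\delta)\in(0,\rho]$. Adding a constant to $f$, with $\mathbf z$ fixed, rotates $\boldsymbol\xi$ and leaves $\rho$, the $\nu_j$ and $\kappa$ unchanged. So we may assume that $\operatorname{av}(\boldsymbol\xi)=\rho$.

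Let $\theta=\arccos(\kappa_0/\rho)$. The two signals $e^{\pm\iota\theta}\mathbf h$ have inner product $\kappa_0$ with $\mathbf z$, so both lie in $e(\mathcal F(\delta))$. Their average has norm $\kappa_0/\rho$. Every unit vector therefore has correlation at most $\kappa_0/\rho$ with one of them. This is the upper bound in (5.2).

For (5.3), take $\mathbf g=\mathbf h$ in (2.4). Given $\mathbf f'\in\mathcal F(\delta)$, put
$$X=1-\langle e(\mathbf f'),\mathbf h\rangle,\qquad\mathbf v=e(\mathbf f'-\mathbf f)-\mathbf 1,\qquad\boldsymbol\zeta=\boldsymbol\xi-\rho\mathbf 1.$$
Then $\|\mathbf v\|^2=2X$ and $\langle\mathbf v,\mathbf 1\rangle=-X$, so
$$\kappa_0\le\langle e(\mathbf f'),\mathbf z\rangle=\langle\mathbf 1+\mathbf v,\boldsymbol\xi\rangle=\rho-\rho X+\langle\mathbf v,\boldsymbol\zeta\rangle.$$

Since $|v_i-v_{i'}|\le4\pi\omega(|i-i'|)$, we have $\|(I-P_{j+1})\mathbf v\|\le4\pi\omega(2^{j+1})$. The blocks are nested, so $P_j-P_{j+1}=P_j(I-P_{j+1})$, and $P_0=I$. The standard dyadic decomposition now gives
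$$\langle\mathbf v,\boldsymbol\zeta\rangle=\langle\mathbf v,P_J\boldsymbol\zeta\rangle+\sum_{j<J}\langle(I-P_{j+1})\mathbf v,P_j\boldsymbol\zeta\rangle\le\nu_J\sqrt{2X}+\beta_J.$$
Thus $\rho X\le\rho-\kappa_0+\beta_J+\nu_J\sqrt{2X}$. Solving this quadratic inequality in $\sqrt X$ yields (5.3). For $J=\lceil\log_2n\rceil$ we have $\nu_J=0$, which gives the lower bound in (5.2). ∎

**Proof of Corollary 2.** Let $\rho_0=\mathbb E\xi_1>0$. Then $\operatorname{av}(\boldsymbol\xi)=\rho_0+O_{\mathbb P}(n^{-1/2})$. Consequently $\rho\to\rho_0$ in probability, $\delta<\sqrt2$ with probability tending to one, and
$$\rho-\kappa_0(\delta)\le|\operatorname{av}(\boldsymbol\xi)|-\operatorname{Re}\operatorname{av}(\boldsymbol\xi)+\gamma_n/2=O_{\mathbb P}(n^{-1})+\gamma_n/2.$$

The map $\boldsymbol\xi\mapsto P_j\boldsymbol\xi-\operatorname{av}(\boldsymbol\xi)\mathbf 1$ is an orthogonal projection of rank $\lceil n/2^j\rceil-1$ that annihilates constants. Since $\mathbb E|\xi_i-\rho_0|^2\le1$, we get $\mathbb E\nu_j^2\le2^{-j}$. Hence
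$$\mathbb E\beta_J=O\Big(n^{-\alpha}\sum_{j<J}2^{j(\alpha-1/2)}\Big).$$
Apply (5.3) and Markov's inequality, with $2^J\asymp n^{2\alpha/(2\alpha+1)}$ if $\alpha>1/2$, and with $J=\lceil\log_2n\rceil$ otherwise. ∎

## Appendix D. Proof of Theorem 3

Use the discretization with $q=1$, so that $m=n$ and $\mathbf f^{\mathbf a}=\mathbf a/N$. Each loss is a pseudometric, is bounded by the $\ell_\infty$ distance, and is unchanged by a global integer shift. Put $\Psi(\mathbf t)=\max_{\mathbf a\in\mathcal B}\Lambda(\mathbf t,\mathbf f^{\mathbf a})$. Lemma 3 gives
$$\Lambda(\mathbf t,\mathbf f)\le\Psi(\mathbf t)+2\tau,\qquad\inf\Psi\le R_\Lambda(\mathbf z,\delta+\epsilon)+\tau.$$
It therefore suffices to minimize $\Psi$ to within $\epsilon/2$.

*The loss $\Lambda_w$.* Lemma 2 with indicator objectives lists the values that $a_i$ takes on $\mathcal B$. Let $t_i$ be the midpoint of a shortest arc of $\mathbb R/\mathbb Z$ containing all the corresponding points $a_i/N$. Doing this for each $i$ minimizes $\Psi$ exactly.

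*The loss $\Lambda_\infty$.* Lemma 2 computes $\Delta_{ij}=\max_{\mathbf a\in\mathcal B}(a_i-a_j)/N$. Then $\Psi(\mathbf t)=\frac12\max_{i,j}(\Delta_{ij}-t_i+t_j)$, and minimizing this is a rational linear program of polynomial size.

*The loss $\Lambda_2$.* Let $Q$ be the projection that subtracts the mean. We need the center $\mathbf t^*$ of the smallest ball containing the points $Q\mathbf f^{\mathbf a}$, $\mathbf a\in\mathcal B$. Its radius $R$ is at most $M$.

We use the following result of Bădoiu and Clarkson [1] for finite subsets of Euclidean space. Start from a point $\mathbf t_1$ of the set, and let $\mathbf t_{i+1}=\mathbf t_i+(\mathbf p_i-\mathbf t_i)/(i+1)$, where $\mathbf p_i$ is a point of the set farthest from $\mathbf t_i$. Then $\|\mathbf t_i-\mathbf t^*\|\le R/\sqrt i$. So $\lceil4M^2/\epsilon^2\rceil$ steps suffice.

It remains to find farthest points. For $\mathbf t$ of mean zero,
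$$\|\mathbf t-Q\mathbf f^{\mathbf a}\|^2=\frac1n\sum_j\Big(t_j-\frac{a_j}N\Big)^2-\Big(\frac1{nN}\sum_ja_j\Big)^2,$$
which is separable once $\sum_ja_j$ is fixed. Apply Lemma 2 with the costs $c_j(a_j)+(nC+1)(a_j+K)$. Their total determines both $\sum_jc_j(a_j)$ and $\sum_ja_j$. We then take the best solution among the totals that respect the budget.

*Unknown $\delta$.* Let $\mathbf a^\circ$ minimize $\sum_jc_j(a_j)$ over $\mathcal A$. It is computed by Lemma 2 without using $\delta$, and it belongs to $\mathcal B$ because $\mathcal B$ is nonempty. By Lemma 3(2), $\mathbf f^{\mathbf a^\circ}$ is within $\tau$ of $\mathcal F(\delta+\epsilon)$. This set contains $\mathbf f$ and has $\Lambda$-diameter at most $2R_\Lambda(\mathbf z,\delta+\epsilon)$. The triangle inequality, used as in [4], completes the proof. ∎
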